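# The smallest possible bias in estimating the misclassification probability of Fisher's rule in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ is proportional to the total sample size $N=N_1+N_2$, cross-validation (CV) estimates the misclassification probability of Fisher's rule with bias $O(N^{-1})$. Known corrections reduce this to $O(N^{-2})$. We determine how far any correction can go for normal populations with unknown means and common covariance matrix. No estimator is exactly unbiased. Among all estimators with mean squared error at most one, the smallest worst-case bias over a bounded range of the Mahalanobis distance is
$$\exp\Big\{-\Big(\tfrac1{16}+o(1)\Big)\sqrt{N_1/N_2}\;p\sqrt N(\log N)^2\Big\}.$$
An explicit estimator attains this rate and has the same first-order mean squared error as the plug-in estimator. We also find how the exponent changes when a larger mean squared error is allowed.

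*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62H12.

*Key words and phrases.* Linear discriminant function; Error rate; Bias correction; Unbiased estimation; Cross-validation; High dimension.

## 1. Introduction

Let $\Pi_k$ be the population $N_p(\mu_k,\Sigma)$, from which $N_k$ training observations are drawn ($k=1,2$). With sample means $\bar x_k$ and pooled covariance matrix $S$, Fisher's rule assigns a new observation $x$ to $\Pi_1$ when
$$d_F(x)=(\bar x_1-\bar x_2)^\top S^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}$$
is positive. The quantity to be estimated is
$$P(2|1)=\Pr\{d_F(x)\le0\mid x\in\Pi_1\},$$
where both $x$ and the training data are random. Results for $P(1|2)$ follow by exchanging the populations.

Exact distribution theory for this problem goes back to John (1961) and Sitgreaves (1961). For fixed $p$, nearly unbiased estimators were given by Lachenbruch and Mickey (1968) and McLachlan (1974). For $p$ proportional to $N$, parametric bias corrections were obtained from asymptotic expansions by Matsumoto (2004), Kubokawa *et al.* (2013), Tonda *et al.* (2017) and Yamada *et al.* (2017). In the same regime, Nakagawa (2018) showed that the bias of CV is $O(N^{-1})$. He reduced it to $O(N^{-2})$ by leaving out two observations, by leaving out a fraction of one, or by moving the cut-off point. We know of no better guarantee in this regime.

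Each of these corrections cancels one term of an expansion, which raises the question of where the process must stop. Doss and Sethuraman (1989) showed that, when no unbiased estimator exists, driving the bias to zero can force the variance to infinity. Derumigny and Schmidt-Hieber (2023) quantified the trade-off in several nonparametric and sparse models. Koltchinskii and Zhilova (2021) reduced the bias to any fixed order for smooth functionals of normal parameters when $p=o(N)$. These results do not identify the smallest bias in the present problem. We find its logarithm to first order, over all estimators.

Section 2 shows that the bias cannot be zero and states the exact rate. Section 3 constructs an estimator attaining it, and Section 4 concludes. The longer proofs are in the appendix.

## 2. Asymptotic properties

Put $\Delta^2=(\mu_1-\mu_2)^\top\Sigma^{-1}(\mu_1-\mu_2)$. Fix $\Delta_0>0$, and let $\Theta$ be the set of all $(\mu_1,\mu_2,\Sigma)$ with $\Delta\le\Delta_0$. We always assume $p\ge2$ and $N-p\ge2$. Limits refer to the high-dimensional (HD) framework
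$$p,N_1,N_2\to\infty,\qquad N/N_k=O(1)\ (k=1,2),\qquad p/N\to c_0\in(0,1).$$
In asymptotic statements $N$ is large, and $C,c$ are positive constants independent of $N$ that may change from line to line. We write
$$m=\frac{N_1N_2}N,\quad \tau=\frac{m\Delta^2}2,\quad \nu=N-p-1,\quad a=\sqrt{\frac{N_2}{N_1(N+1)}},\quad v=(2N_1+1)a .$$
Thus $a\asymp N^{-1/2}$ and $v\asymp N^{1/2}$. One more observation from $\Pi_1$ would change $m$ to
$$m_+=\frac{(N_1+1)N_2}{N+1}=(1+a^2)m .$$

We begin with an exact formula. For $\sigma>0$ and $0<\varphi<\pi$, let
$$\vartheta=\arg(1+v\sigma e^{i\varphi})-\arg(1-a\sigma e^{i\varphi}),\qquad K(w)=\frac{\int_0^w\sin^\nu x\,dx}{\int_0^\pi\sin^\nu x\,dx},\qquad F(\sigma,\varphi)=K(\vartheta).$$
Let $\bar F(\sigma)$ be the average of $F$ over $\varphi$ with density proportional to $\sin^{p-2}\varphi$. For $0<r<1$ and $\operatorname{Re}z>0$, define
$$f(r)=\frac{(1-r)^{p/2-1}}{\Gamma(p/2)}\bar F\Big(\sqrt{\tfrac{1-r}r}\Big),\qquad q(z)=\frac{\Gamma(z+p/2)}{\Gamma(z)}\int_0^1f(r)r^{z-1}dr.\tag{1}$$

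**Lemma 1.** *$P(2|1)=\mathrm E[q(p/2+j)]$, where $j$ is Poisson with mean $(1+a^2)\tau$.*

**Lemma 2.** *The function $q$ extends meromorphically to $\mathbb C$ and has a pole at $-k_0/2$ for some $k_0\in\{p,N-p\}$. In the HD framework, the leading Laurent coefficient at this pole has modulus $a^{-k_0}e^{O(N)}$.*

These lemmas are proved in A.2 and A.3. The pole rules out unbiased estimation.

**Theorem 1.** *Let $P(2|1)$ refer to training sizes $N_1,N_2$, and suppose that samples of sizes $N_1',N_2'$ are observed. If $m'=N_1'N_2'/(N_1'+N_2')<m_+$, then no estimator of $P(2|1)$ is unbiased on $\Theta$. This remains true if $\Theta$ is restricted to $\Sigma=I_p$.*

*Proof.* Suppose that $\hat P$ is unbiased. Take $\Sigma=I_p$, $N_1'\mu_1+N_2'\mu_2=0$ and $\mu_1-\mu_2=\theta e$, where $e$ is a unit vector. For $|\theta|\le\Delta_0$, the likelihood ratio gives
$$e^{m'\theta^2/2}P(2|1)=\mathrm E_{\theta=0}\big[\hat P\exp\{m'\theta\,e^\top(\bar x_1-\bar x_2)\}\big].$$
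The right side is holomorphic for $|\operatorname{Re}\theta|<\Delta_0$ and bounded on the imaginary axis. The left side is entire by Lemma 1. Putting $m_+\theta^2/2=-x$, we find that
$$H(x)=\sum_{j\ge0}q\Big(\frac p2+j\Big)\frac{(-x)^j}{j!}=O\big(e^{-(1-m'/m_+)x}\big)\qquad(x\ge0).$$
Hence $\int_0^\infty x^{w-1}H(x)dx$ is holomorphic for $\operatorname{Re}w>0$.

On the other hand, (1) gives
$$H(x)=\frac{\Gamma(p)}{\Gamma(p/2)}\int_0^1f(r)r^{p/2-1}{}_1F_1(p;p/2;-xr)\,dr.$$
We use the classical formula
$$\int_0^\infty x^{w-1}{}_1F_1(p;p/2;-x)dx=\frac{\Gamma(w)\Gamma(p-w)\Gamma(p/2)}{\Gamma(p)\Gamma(p/2-w)},$$
which converges absolutely for $0<w<p$ (Olver *et al.*, 2010, §13.10). By Fubini's theorem, $\int_0^\infty x^{w-1}H(x)dx=\Gamma(w)q(p/2-w)$ for $0<w<p/2$. By Lemma 2 this function has a pole at $w=(p+k_0)/2$, a contradiction. ∎

The bound on $m'$ is sharp: for $(N_1',N_2')=(N_1+1,N_2)$ we have $m'=m_+$, and CV is unbiased. Taking $N_k'=N_k$ gives the following.

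**Corollary 1.** *No function of the training data is unbiased for $P(2|1)$. In particular, no choice of the left-out fraction or the cut-off point, even a data-dependent one, makes CV exactly unbiased.*

We next measure the unavoidable bias. Define
$$\varepsilon_N(V)=\inf\Big\{\sup_\Theta\big|\mathrm E[\hat P]-P(2|1)\big|\ :\ \sup_\Theta\mathrm{MSE}(\hat P)\le V\Big\},$$
where $\hat P$ ranges over all functions of the training data and MSE is the mean squared error.

**Theorem 2.** *Let $V=V_N\ge1$ satisfy $\log V=O(N\log N)$. In the HD framework,*
$$\log\frac1{\varepsilon_N(V)}=\frac{1+o(1)}{16}\sqrt{\frac{NN_1}{N_2}}\,(p\log N+2\log V)\log N .$$

Equivalently, $\varepsilon_N(V)=N^{-(1+o(1))J_*/2}$, where
$$J_*=\frac{p\log N+2\log V}{8a}\asymp N^{3/2}\log N,\qquad e^{2aJ_*}=N^{p/4}\sqrt V.\tag{2}$$
The upper bound on $\varepsilon_N(V)$ is Theorem 3 below. The lower bound is proved in A.5.

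**Example 1.** If $N_1=N_2$, the smallest bias is $\exp\{-(c_0/16+o(1))N^{3/2}(\log N)^2\}$. This holds for every $\Delta_0$, and for $V=e^N$ as well as for $V=1$.

Both bounds use a representation of $P(2|1)$ as a mixture of exponentials in $\Delta^2$. It resembles the formula of Craig (1991) for normal tails, but here the weight may be signed. Let $h=\lceil p/2\rceil+1$ and $\gamma=h-p/2\in\{1,3/2\}$. For $0<t<1$, put
$$\omega(t)=\frac{(-1)^ht^{p-1}}{\Gamma(\gamma)}\int_t^1(r-t)^{\gamma-1}f^{(h)}(r)\,dr,\qquad u=u(t)=(1+a^2)t-a^2.\tag{3}$$

**Lemma 3.** *The following hold in the HD framework.*

(i) *$|\omega(t)|\le C^Nt^{p/2-1}$, and $q(z)=\int_0^1t^{z-p/2}\omega(t)dt$ for $\operatorname{Re}z>0$. Consequently*
$$P(2|1)=\int_0^1e^{-\tau(1-u)}\omega(t)\,dt.\tag{4}$$

(ii) *For $\xi=t/a^2<1/100$,*
$$t\,\omega(t)=a^p\sum_{k\ge p}(A_k+A_k'\log\xi)\,\xi^{k/2},\qquad |A_k|+|A_k'|\le C^N10^k .$$

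(iii) *For some $k\le2N$, $|A_k|+|A_k'|\ge C^{-N}$.*

This lemma is proved in A.4.

## 3. Correcting the bias

Let $X=\sqrt m(\bar x_1-\bar x_2)$, $W=(N-2)S$ and
$$B=X^\top(W+XX^\top)^{-1}X=\frac{mD^2}{N-2+mD^2},\qquad D^2=(\bar x_1-\bar x_2)^\top S^{-1}(\bar x_1-\bar x_2).$$
The law of $B$ is the mixture of $\mathrm{Beta}(p/2+j,\nu/2)$ over a Poisson variable $j$ with mean $\tau$. We write $\mathrm E_j$ for expectation under the $j$th component, and $\|g\|^2=\mathrm E_0[g(B)^2]$. With $\alpha=(N-1)/2$, the density of the $j$th component relative to the zeroth is
$$\frac{B^j}{\mathrm E_0[B^j]}=\frac{(\alpha)_j}{(p/2)_j}B^j\le(N/p)^j.\tag{5}$$
On $\Theta$, the density of $B$ is therefore at most $e^{\tau N/p}\le C^N$ times its density at $\Delta=0$.

In (4), $u$ ranges over $(-a^2,1)$. Each exponential with $u>0$ has an unbiased estimator, and the difficulty comes from $u$ near or below zero. We split the integral at $u=a^2$. By Lemma 3,
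$$\int_{|u|\le a^2}|\omega(t)|\,dt\le C^Na^p.\tag{6}$$

### 3.1. Step I: Exact inversion

Define
$$g_1(b)=\int_{u>a^2}u^{-p/2}\Big\{\frac{(1-b/u)_+}{1-b}\Big\}^{\nu/2-1}\omega(t)\,dt .$$
Since $a^2<t\le2u$ on this range, $|g_1|\le C^N$. Let $\mathrm{be}(\cdot,\cdot)$ denote the beta function. For $\operatorname{Re}z>0$, the substitution $b=ub'$ gives
$$\int_0^1b^{z-1}(1-b)^{\nu/2-1}g_1(b)\,db=\mathrm{be}(z,\nu/2)\,\tilde q(z),\qquad \tilde q(z)=\int_{u>a^2}u^{z-p/2}\omega(t)\,dt.\tag{7}$$
In particular, $\mathrm E_j[g_1(B)]=\int_{u>a^2}u^j\omega(t)dt$ for every $j$.

To describe the MSE, put
$$P_0(x)=\Phi\Big(-\frac12\sqrt{1-\frac pN}\;\frac{x+p/N_2-p/N_1}{\sqrt{x+p/m}}\Big),\qquad \hat\Delta^2=\frac{N-p-3}{N-2}D^2-\frac pm ,$$
where $\Phi$ is the standard normal distribution function. The statistic $\hat\Delta^2$ is unbiased for $\Delta^2$. In the HD framework it is known that
$$P(2|1)-P_0(\Delta^2)\to0\quad\text{for each fixed }\Delta>0\tag{8}$$
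(Fujikoshi and Seo, 1998; Fujikoshi, 2000).

**Lemma 4.** *Uniformly on $\Theta$,*
$$\mathrm{MSE}(g_1(B))=P_0'(\Delta^2)^2\,\mathrm{Var}(\hat\Delta^2)+o(N^{-1})=O(N^{-1}).\tag{9}$$

The proof is in A.6. The leading term is the delta-method variance of the plug-in estimator $P_0(\hat\Delta^2)$.

### 3.2. Step II: A polynomial correction

Let $Q_0,Q_1,\dots$ be the Jacobi polynomials orthonormal under $\mathrm{Beta}(p/2,\nu/2)$. With $J=\lfloor(1-(\log N)^{-1/2})J_*\rfloor$, define
$$\Lambda_2(Q)=\int_{|u|\le a^2}\mathrm E_0[Q(uB)]\,\omega(t)\,dt,\qquad g_2=\sum_{l=0}^J\Lambda_2(Q_l)\,Q_l .$$
This matches derivatives at $\tau=0$, in the manner of Bhattacharyya (1946). Our estimator is
$$\hat P_*=g_1(B)+g_2(B).$$
It does not depend on $\Delta_0$.

**Theorem 3.** *Under the assumptions of Theorem 2, uniformly on $\Theta$ and for large $N$,*
$$\mathrm{MSE}(\hat P_*)\le V,\qquad \big|\mathrm E[\hat P_*]-P(2|1)\big|\le N^{-(1+o(1))J_*/2}.$$
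*If $V=1$, then $\mathrm{MSE}(\hat P_*)$ also has the expansion (9).*

*Proof.* Let $Q$ be a real polynomial of degree at most $J$ with $\|Q\|=1$. The polynomial $b^{\lceil p/2\rceil}(1-b)^{\lceil\nu/2\rceil}Q(b)^2$ has degree at most $2J+N$. It is nonnegative on $[0,1]$, with integral at most one. Lemma A.1(i) gives $|Q(b)|^2\le C^Na^{-p}e^{4aJ}$ for $|b|=a^2$, and hence for $|b|\le a^2$.

Since $\|g_2\|$ is the supremum of $|\Lambda_2(Q)|$ over such $Q$, (6) and (2) yield
$$\|g_2\|^2\le C^Na^pe^{4aJ}\le C^NV\exp\{-\tfrac12p\sqrt{\log N}\}.$$
By (5), $\mathrm E[g_2(B)^2]\le Ve^{-cN\sqrt{\log N}}$ on $\Theta$. Both assertions about the MSE now follow from Lemma 4.

For $j\le J$ we have $\mathrm E_0[g_2(B)B^j]=\Lambda_2(b^j)$, that is, $\mathrm E_j[g_2(B)]=\int_{|u|\le a^2}u^j\omega(t)dt$. Expand (4) in Poisson probabilities and use (5)–(7). Only the terms with $j>J$ contribute to the bias, and their total is at most
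$$\sum_{j>J}\frac{\tau^j}{j!}\big\{(N/p)^j\sqrt V+C^Na^p\big\}\le\sqrt V\,\Big(\frac{CN}J\Big)^J=N^{-(1+o(1))J_*/2}.\qquad∎$$

## 4. Conclusion

The bias in estimating $P(2|1)$ from the training data cannot be removed, although one further observation from $\Pi_1$ would suffice. In the HD framework it can be reduced from $O(N^{-2})$ to the rate in Theorem 2, and no further. Relative to the plug-in estimator, this costs nothing in first-order MSE.

These results concern normal populations and the cut-off point zero. Our bound on the relative error of the exponent decreases only logarithmically, so we make no numerical claim for moderate $N$. The estimator $\hat P_*$ is also not constrained to lie in $[0,1]$. The lower bound applies to estimators with that constraint, but we have not determined their exact rate.

## Appendix

### A.1. Polynomials and Bessel functions

For $\beta\ge1$, let
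$$\psi_\beta(x)=\sum_{l\ge0}\frac{(-x)^l}{l!\,(\beta)_l}=\Gamma(\beta)x^{(1-\beta)/2}\mathrm J_{\beta-1}(2\sqrt x),$$
where $\mathrm J$ is the Bessel function.

**Lemma A.1.** (i) *Let $Q$ be a polynomial of degree at most $d$, where $d\ge1$, and let $M=\max_{[0,1]}|Q|$. Then $M\le8d^2\int_0^1|Q|$. Also $|Q(b)|\le e^{2ad}M$ for $|b|\le a^2$, and each coefficient of $Q$ has modulus at most $6^dM$.*

(ii) *For complex $x$, $|\psi_\beta(x)|\le e^{2|\operatorname{Im}\sqrt x|}$. For $x>0$, $|\psi_\beta(x)|\le\Gamma(\beta)x^{(1-\beta)/2}$.*

(iii) *$\mathrm E_0[\psi_{p/2}(xB)]=\psi_\alpha(x)$. If $U\sim\mathrm{Beta}(\alpha,1)$, then $\mathrm E[\psi_\alpha(xU)\psi_1(y(1-U))]=\psi_{\alpha+1}(x+y)$.*

*Proof.* The first claim in (i) follows from Markov's inequality $|Q'|\le2d^2M$. The other two follow from Cauchy's estimate and Bernstein's inequality, which states that $|Q(b)|\le M(\sqrt{1+\rho}+\sqrt\rho)^{2d}$ when $|b|+|b-1|\le1+2\rho$. Part (ii) restates standard bounds (Olver *et al.*, 2010, §10.14). The identities in (iii) are Sonine's integrals, and follow by integrating the series termwise. ∎

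### A.2. Proof of Lemma 1

By invariance, take $\Sigma=I_p$. Put
$$Y=\sqrt{m_+}\Big(\frac{N_1\bar x_1+x}{N_1+1}-\bar x_2\Big),\qquad Z=\sqrt{\frac{N_1}{N_1+1}}\,(x-\bar x_1).$$
Then $Y\sim N_p(\sqrt{m_+}(\mu_1-\mu_2),I_p)$, $Z\sim N_p(0,I_p)$ and $W\sim W_p(N-2,I_p)$ are independent. The statistic $d_F(x)$ is a positive multiple of $(Y-aZ)^\top W^{-1}(Y+vZ)$.

Let $\sigma=|Z|/|Y|$, and let $\varphi$ be the angle between $Y$ and $Z$. The angle between $Y-aZ$ and $Y+vZ$ is then $\vartheta$. By rotation invariance of $W$, the conditional error probability given $Y,Z$ is
$$\Pr\{\cos\vartheta+\sin\vartheta\,(W^{-1})_{21}/(W^{-1})_{11}\le0\}.$$
The ratio $-(W^{-1})_{21}/(W^{-1})_{11}$ is a regression coefficient, distributed as a standard normal variable divided by an independent $\chi_{\nu+1}$. It is thus the cotangent of an angle with distribution function $K$, and the probability equals $K(\vartheta)$.

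The angle $\varphi$ is independent of $\sigma$, with density proportional to $\sin^{p-2}\varphi$. Finally, $r=1/(1+\sigma^2)$ is a mixture of $\mathrm{Beta}(p/2+j,p/2)$ variables, where $j$ is Poisson with mean $m_+\Delta^2/2$. This proves the lemma. ∎

For later use, expanding the logarithms that define $\vartheta$ gives
$$\vartheta=\begin{cases}\sum_{l\ge1}\{(a\sigma)^l-(-v\sigma)^l\}\,l^{-1}\sin l\varphi,&|\sigma|<1/v,\\[3pt] \varphi+\sum_{l\ge1}\{(a\sigma)^l+(-v\sigma)^{-l}\}\,l^{-1}\sin l\varphi,&1/v<|\sigma|<1/a,\\[3pt] \pi-\sum_{l\ge1}\{(a\sigma)^{-l}-(-v\sigma)^{-l}\}\,l^{-1}\sin l\varphi,&|\sigma|>1/a.\end{cases}\tag{A.1}$$
Since $K$ is entire, these formulas extend $F$ and $\bar F$ holomorphically to each of the three regions.

### A.3. Proof of Lemma 2

Put $s=\nu+1$ and $R=(1/a+1/v)/2$. Keeping $a,v,p$ fixed, temporarily let the parameter $s$ in $K$ be complex, with $\operatorname{Re}s>1$.

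We have $1-F=K(\pi-\vartheta)$. Near zero, $K(w)$ is $w^s$ times a holomorphic function of $(w^2,s)$. By (A.1),
$$\pi-\vartheta=2R\sigma^{-1}(1+\eta)\sin\varphi,$$
where $\eta$ is a power series in $1/\sigma$ without constant term. Since $|\sin l\varphi|\le l\sin\varphi$, it is small uniformly in $\varphi$ for large $|\sigma|$. It is also invariant under $(\sigma,\varphi)\mapsto(-\sigma,\pi-\varphi)$, so odd powers of $1/\sigma$ disappear from $\sigma^s(1-\bar F)$.

Consequently, near $r=0$, the function $(1-r)^{p/2-1}(1-\bar F)$ is $r^{s/2}$ times a holomorphic function of $(r,s)$. Termwise integration near zero shows that
$$G(z)=\frac1{\Gamma(p/2)\Gamma(z+s/2)}\int_0^1(1-r)^{p/2-1}(1-\bar F)\,r^{z-1}dr$$
extends holomorphically to $z\in\mathbb C$, $\operatorname{Re}s>1$. It also gives
$$G(-s/2)=\frac{(2R)^s\,\mathrm E[\sin^s\varphi]}{s\,\Gamma(p/2)\int_0^\pi\sin^{s-1}x\,dx}.\tag{A.2}$$

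We next compute $G(-p/2)$. Let $s>p$ be real, and let $W\sim W_p(s+p-2,I_p)$. Fix a unit vector $e$, and let $\zeta\in\mathbb R^p$ have length $\sigma$ and angle $\varphi$ to $e$. The calculation in A.2 holds for real degrees of freedom. It shows that $1-F$ is the probability that $\zeta$ lies in the ellipsoid
$$(\zeta-e/a)^\top W^{-1}(\zeta+e/v)<0 .$$
Relative to the unit ball, this ellipsoid has volume $R^p(e^\top W^{-1}e)^{p/2}|W|^{1/2}$. By Bartlett's decomposition, this is distributed as $R^p\chi_{s-1}^{1-p}\prod_{l=0}^{p-2}\chi_{s+l}$, with independent factors.

Integrating $1-F$ in polar coordinates shows that the expected relative volume is $\Gamma(p/2+1)\Gamma((s-p)/2)G(-p/2)$. Evaluating the chi moments, we obtain
$$G(-p/2)=\frac{R^p\,\Gamma((s+p-1)/2)}{\Gamma(p/2+1)\,\Gamma((s-1)/2)\,\Gamma(s/2)}.\tag{A.3}$$
By analytic continuation, (A.3) holds for all $s>1$.

Now return to $s=N-p$. From (1),
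$$1-q(z)=\frac{\Gamma(z+p/2)\,\Gamma(z+s/2)}{\Gamma(z)}\,G(z).$$
Take $k_0$ to be an odd member of the pair $(p,s)$ if there is one, and the larger member otherwise. In either case the gamma ratio has a pole at $-k_0/2$. Since $G(-k_0/2)>0$ by (A.2) and (A.3), so does $q$.

For $2x\in\mathbb Z$ with $|x|\le N$, the leading Laurent coefficient of $\Gamma$ at $x$ has modulus $N^xe^{O(N)}$. This follows from Stirling's formula and the reflection formula. The leading coefficient of the gamma ratio therefore has modulus $N^{(N-k_0)/2}e^{O(N)}$. By (A.2) and (A.3),
$$G(-k_0/2)=R^{k_0}N^{-(N-k_0)/2}e^{O(N)}.$$
Since $1/2<aR<1$, the lemma follows. ∎

### A.4. Proof of Lemma 3

(i) Fix $\sigma_0>0$ and $\varphi$, and put $r_0=1/(1+\sigma_0^2)$. For real $\kappa$, write
$$\arg(1+\kappa\sigma e^{i\varphi})=\frac1{2i}\{\log(1+\kappa\sigma e^{i\varphi})-\log(1+\kappa\sigma e^{-i\varphi})\}.$$
We have $|1+\kappa\sigma_0e^{\pm i\varphi}|\ge|\kappa|\sigma_0\sin\varphi$. Hence $\vartheta$ extends holomorphically to the disc $|\sigma-\sigma_0|\le\frac12\sigma_0\sin\varphi$, where $|\vartheta|\le\pi+2\log2<5$. If $v\sigma_0\le1/3$, then (A.1) also gives $|\vartheta|\le6v\sigma_0$ there.

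Since $|K(w)|\le C^N|w|^{\nu+1}$ for $|w|\le5$, on this disc
$$|F|\le C^N\min(1,v\sigma_0)^6\le C^N(1-r_0)^3 .$$
The map $r\mapsto\sqrt{(1-r)/r}$ sends $|r-r_0|\le cr_0(1-r_0)\sin\varphi$ into the disc. Apply Cauchy's estimate to $(1-r)^{p/2-1}F$, and then average over $\varphi$. The weight $\sin^{p-2}\varphi$ absorbs the factor $\sin^{-l}\varphi$ for $l\le h\le p-2$. Also $h!/\Gamma(p/2)\le C^N$. We obtain
$$|f^{(l)}(r)|\le C^Nr^{-l}(1-r)^{1/2}\qquad(0\le l\le h).\tag{A.4}$$

The bound on $\omega$ follows from (3) and (A.4). Fubini's theorem gives
$$\int_0^1t^{z-p/2}\omega(t)dt=\frac{\Gamma(z+p/2)}{\Gamma(z+h)}\int_0^1(-1)^hf^{(h)}(r)r^{z+h-1}dr .$$
After $h$ integrations by parts, whose boundary terms vanish by (A.4), this equals $q(z)$. Lemma 1 then gives (4).

(ii) By the last line of (A.1), $f$ is a holomorphic function of $\sqrt r$ on $|\sqrt r|\le a/3$, bounded by $C^N/\Gamma(p/2)$. Differentiate its power series $h$ times, using $\prod_{n=0}^{h-1}|l/2-n|\le h!\,2^{l+h}$. This gives
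$$a^{2h}f^{(h)}(a^2x)=\sum_{l\ge0}d_l\,x^{l/2-h},\qquad|d_l|\le C^N6^l\qquad(0<x\le1/100).$$
The binomial series in (3) gives
$$t\,\omega(t)=\frac{(-1)^ha^p}{\Gamma(\gamma)}\sum_{n\ge0}(-1)^n\binom{\gamma-1}n\xi^{p+n}\int_\xi^{1/a^2}x^{\gamma-1-n}a^{2h}f^{(h)}(a^2x)\,dx,$$
where $\sum_n|\binom{\gamma-1}n|\le2$.

By (A.4), the part of the integral over $x>1/100$ is a constant of modulus at most $C^N100^n$. In the remaining part, put $\ell=l-p-2n$. The $l$th term contributes
$$\frac{2d_l}\ell\,(10^{-\ell}-\xi^{\ell/2})\quad(\ell\ne0),\qquad\qquad-d_l\log(100\xi)\quad(\ell=0).$$
All sums converge absolutely. Collecting powers of $\xi$ proves (ii).

(iii) Insert (ii) into $q(z)=\int_0^1t^{z-p/2}\omega(t)dt$. At $z_k=(p-k)/2$, the principal part of $a^{-2z}q(z)$ is
$$\frac{A_k}{z-z_k}-\frac{A_k'}{(z-z_k)^2}.$$
Take $k=p+k_0$ and apply Lemma 2. ∎

### A.5. Proof of the lower bound in Theorem 2

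Fix $0<\delta<1/4$. Suppose that, along a subsequence, some estimator has MSE at most $V$ and absolute bias at most $\varepsilon=N^{-(1+4\delta)J_*/2}$ on $\Theta$. Its second moment is at most $4V$. We shall contradict Lemma 3(iii). Put
$$\Lambda(Q)=\int_0^1\mathrm E_0[Q(uB)]\,\omega(t)dt,\qquad\text{so that}\qquad|\Lambda(Q)|\le C^N\max_{[-a^2,1]}|Q| .$$

*Step 1: Reduction to $B$.* We use the prior of Kiefer and Schwartz (1965). Let $\tau_0=m\Delta_0^2/2$ and $0\le x\le\tau_0$. Draw $\eta\in\mathbb R^p$ with density proportional to $(1+|\eta|^2)^{-\alpha}$, and set
$$\Sigma=(I_p+\eta\eta^\top)^{-1},\qquad \mathrm E[X]=\sqrt{2x}\,\Sigma\eta .$$
Then $\tau=xB'$, where $B'=|\eta|^2/(1+|\eta|^2)\sim\mathrm{Beta}(p/2,\nu/2)$. All these parameters lie in $\Theta$.

Give the expectation of the grand mean the prior $N_p(0,(I_p-\Sigma)/N)$. Given $\eta$, the grand mean is then $N_p(0,I_p/N)$ and independent of $(X,W)$. By sufficiency and averaging over the grand mean, we may replace the estimator by a function $g(X,W)$. For each $(\eta,x)$ it satisfies the same bounds on bias and second moment.

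Put $T=W+XX^\top$. Relative to $\eta=0$, the density of $(X,W)$ is
$$(1+|\eta|^2)^\alpha\exp\{-\tfrac12\eta^\top T\eta+\sqrt{2x}\,\eta^\top X-xB'\}.$$
Multiply by $e^{xB'}$ and integrate against the prior. The result is $|T|^{-1/2}e^{xB}$ times a constant that does not depend on $x$.

At $x=0$ this is the density of a mixture of distributions with $\Delta=0$. Under that mixture $B\sim\mathrm{Beta}(p/2,\nu/2)$; let $\bar g(B)$ be the conditional expectation of $g$ given $B$. Then $\|\bar g\|\le2\sqrt V$, and
$$\mathrm E_0[\bar g(B)e^{xB}]=\mathrm E\big[e^{xB'}\,\mathrm E[g\mid\eta]\big].$$
By (4), the right side differs from $\Lambda(e^{xb})$ by at most $e^{\tau_0}\varepsilon$. With $e_j=\mathrm E_0[\bar g(B)B^j]-\Lambda(b^j)$, we therefore have
$$\Big|\sum_{j\ge0}e_j\frac{x^j}{j!}\Big|\le e^{\tau_0}\varepsilon\quad(0\le x\le\tau_0),\qquad |e_j|\le2\sqrt V+C^N .$$

*Step 2: Polynomial test functions.* Put $J_1=\lfloor(1+4\delta)J_*\rfloor$ and $J_2=\lfloor(1+3\delta)J_*\rfloor$. On $[0,\tau_0]$, the terms of the last series with $j>J_1$ total at most $\sqrt VC^N(CN/J_1)^{J_1}$. The sum of the terms with $j\le J_1$ is thus bounded there by $N^{-J_1/2}e^{O(J_*)}$. By Lemma A.1(i), for $j\le J_2$,
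$$|e_j|\le N^{-J_1/2}e^{O(J_*)}(J_2/\tau_0)^{J_2}\le N^{-\delta J_*/3}.$$
Using Lemma A.1(i) again, every polynomial $Q$ of degree at most $J_2$ satisfies
$$|\Lambda(Q)|\le2\sqrt V\,\|Q\|+e^{-J_*}\max_{[0,1]}|Q|.\tag{A.5}$$

*Step 3: Bessel test functions.* Let $N^3\le y\le(1+2\delta)^2J_*^2$ and $y'\ge0$. With $U\sim\mathrm{Beta}(\alpha,1)$, set
$$Q(b)=\mathrm E[\psi_{p/2}(yUb)\,\psi_1(y'(1-U))].$$
Lemma A.1 gives $\mathrm E_0[Q(uB)]=\psi_{\alpha+1}(yu+y')$ and $|Q|\le1$ on $[0,1]$. It also gives
$$\|Q\|\le\Gamma(p/2)\,y^{1/2-p/4}\,\mathrm E[U^{1/2-p/4}]\,\mathrm E_0[B^{1-p/2}]^{1/2}\le C^NN^{-p/4}.$$

For $|\operatorname{Im}\theta|\le\kappa$, we have $|Q(\cos^2\theta)|\le\exp(2\sqrt y\sinh\kappa)$. The $l$th Chebyshev coefficient of $Q$ on $[0,1]$ is therefore at most $2\exp(2\sqrt y\sinh\kappa-2l\kappa)$ in modulus. The corresponding Chebyshev polynomial is bounded by $e^{2al}$ on $[-a^2,1]$.

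Fix $\kappa>0$ with $(1+2\delta)\sinh\kappa<(1+3\delta)\kappa$. Truncation at degree $J_2$ then changes $Q$ by at most $e^{-cJ_*}$ on $[-a^2,1]$. Since $J_*/(N\log N)\to\infty$, (A.5) yields
$$\Big|\int_0^1\psi_{\alpha+1}(yu+y')\,\omega(t)dt\Big|\le C^N\sqrt V\,N^{-p/4}.\tag{A.6}$$

*Step 4: Localization at $t=0$.* Put
$$y_0=(1+\delta)^2J_*^2,\qquad\Omega=a^2y_0,\qquad\Xi=a^pe^{2\sqrt\Omega}.$$
Then $\sqrt\Omega\asymp N\log N$, and (2) gives $\Xi\ge\sqrt VN^{-p/4}e^{cN\log N}$. Call a quantity *negligible* if its modulus is at most $\Xi e^{-cN\log N}$ for some $c>0$. The right side of (A.6) is negligible.

For $0\le w\le w_0=2\log\frac{1+2\delta}{1+\delta}$, choose $y=y_0e^w$ and $y'=a^2(y-y_0)$. With $x=e^wt/a^2$, the Bessel factor in (A.6) becomes
$$\psi^*(x)=\psi_{\alpha+1}\big(\Omega\{(1+a^2)x-1\}\big).$$
Let $x_0=10^{-3}$. The range $x>x_0$ makes a negligible contribution to (A.6), as we see by splitting it in two.

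* If $(1+a^2)x\le2$, then $|\psi^*(x)|\le\exp\{2\sqrt{\Omega(1-x_0)}\}$ and $|u|\le a^2$, so (6) applies.
* If $(1+a^2)x>2$, the argument $z$ of $\psi_{\alpha+1}$ is at least $N^3t/2$. Then $|\psi_{\alpha+1}(z)|\le\min\{1,(N^2/z)^{\alpha/2}\}\le(Nt/2)^{-p/4}$. By Lemma 3(i), this range contributes at most $C^NN^{-p/4}$.

The contribution of $0<x<x_0$ is therefore negligible too, uniformly for $w\in[0,w_0]$. By Lemma 3(ii), it equals
$$\Psi(w)=a^p\sum_{k\ge p}(A_kI_k+A_k'I_k'-wA_k'I_k)\,e^{-kw/2},$$
where
$$I_k=\int_0^{x_0}\psi^*(x)x^{k/2-1}dx,\qquad I_k'=\int_0^{x_0}\psi^*(x)x^{k/2-1}\log x\,dx .$$

*Step 5: Recovering the coefficients.* The series defines $\Psi$ holomorphically on the rectangle $|\operatorname{Re}w|\le1$, $|\operatorname{Im}w|\le10\pi$, and $|\Psi|\le C^N\Xi$ there.

Slit the rectangle along $[0,w_0]$. Let $\chi$ be the harmonic function with boundary values one on the slit and zero on the outer boundary. It does not depend on $N$, and it is bounded away from zero on the segment $i[0,8\pi]$. The maximum principle for $\log|\Psi|$ (the two-constants theorem) gives
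$$\log|\Psi/\Xi|\le CN-c\,\chi N\log N.$$
So $\Psi$ is uniformly negligible on that segment.

We have
$$\Psi(w+4\pi i)-\Psi(w)=-4\pi i\,a^p\sum_kA_k'I_ke^{-kw/2}.$$
Taking Fourier coefficients on $i[0,4\pi]$ shows that $a^pA_k'I_k$ is negligible, uniformly in $k$. The same argument for $\Psi(w)+wa^p\sum_kA_k'I_ke^{-kw/2}$ shows that $a^p(A_kI_k+A_k'I_k')$ is negligible.

It remains to bound $I_k$ from below. The function $\psi^*$ is positive on $[0,x_0]$. For $x\le1/\log N$, it equals $\psi_{\alpha+1}(-\Omega')$ with $\sqrt{\Omega'}=\sqrt\Omega-O(N)$. Keeping only the term $l=\lfloor\sqrt{\Omega'}\rfloor$ of its series gives
$$\psi^*(x)\ge\frac{(\Omega')^l}{(l!)^2}\binom{l+N}N^{-1}\ge e^{2\sqrt\Omega-O(N\log\log N)} .$$
Thus, for $p\le k\le2N$, we have $I_k\ge e^{2\sqrt\Omega-O(N\log\log N)}$, while $|I_k'|\le e^{2\sqrt\Omega}$. It follows first that $|A_k'|\le e^{-cN\log N}$, and then that $|A_k|\le e^{-cN\log N}$. This contradicts Lemma 3(iii). Since $\delta$ was arbitrary, the lower bound is proved. ∎

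### A.6. Proof of Lemma 4

For fixed $M>1$, let $\mathcal D_M=\{z:\operatorname{Re}z\ge N/M,\ |z|\le MN\}$. Constants in Steps 1 and 2 may depend on $M$.

*Step 1: $q$ is bounded on $\mathcal D_M$.* Write
$$q(z)=\int_0^\infty\bar F(\sqrt\rho)\,\pi_z(\rho)d\rho,\qquad\pi_z(\rho)=\frac{\rho^{p/2-1}(1+\rho)^{-p/2-z}}{\mathrm{be}(p/2,z)}.$$
Let $L=\lfloor\min(p/2,N/M)\rfloor$. On $\mathcal D_{M'}$, for any fixed $M'$, we have $\Gamma'/\Gamma=\log N+O(1)$. Hence, for $|l|\le L$,
$$\Big|\int\rho^{l/2}\pi_z\Big|=\Big|\frac{\Gamma(p/2+l/2)\Gamma(z-l/2)}{\Gamma(p/2)\Gamma(z)}\Big|\le C_1^{|l|},\qquad\int\rho^{\pm L/2}|\pi_z|\le C_2^N .$$

Fix $\lambda>2$. On $1/\lambda\le|\sigma|\le\lambda$, (A.1) gives $\vartheta=\varphi+O(N^{-1/2})$. Since $|K'(w)|\le C\sqrt\nu\cosh^\nu(\operatorname{Im}w)$, we have $|\bar F|\le C_\lambda$ on this annulus. Its Laurent coefficients therefore satisfy $|F_l|\le C_\lambda\lambda^{-|l|}$.

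For $\sigma>0$, put $\sigma_*=\max(\sigma,1/\sigma)$. Then
$$\Big|\bar F(\sigma)-\sum_{|l|\le L}F_l\sigma^l\Big|\le C_\lambda'(2\sigma_*/\lambda)^L .$$
For $\sigma_*\le\lambda/2$ this follows by summing the tail. Otherwise it follows from $0\le\bar F\le1$ and the bounds on the retained terms. Thus
$$|q(z)|\le C_\lambda\sum_{|l|\le L}(C_1/\lambda)^{|l|}+2C_\lambda'(2/\lambda)^LC_2^N,$$
which is bounded when the fixed number $\lambda$ is large enough.

*Step 2: $\tilde q$ is bounded on $\mathcal D_M$.* Put $k=z-p/2$, $t_0=a^2/(1+a^2)$ and $x=t_0/t$. Then $u^k=(1+a^2)^kt^k(1-x)^k$, and $u>a^2$ means $x<1/2$.

Now let $L=\lfloor N/(2M)\rfloor$. Cauchy's estimate gives $|\binom kl|\le C^N(4/3)^l$. Treating $x<1/2$ and $x\ge1/2$ separately, we get
$$\Big|(1-x)^k1(x<\tfrac12)-\sum_{l\le L}\binom kl(-x)^l\Big|\le C^N(2x)^L\qquad(x>0).$$
By Lemma 3(i),
$$\tilde q(z)=(1+a^2)^k\Big\{\sum_{l\le L}\binom kl(-t_0)^lq(z-l)+O(C^Nt_0^L)\Big\}.$$
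Here $z-l\in\mathcal D_{2M}$, the remainder tends to zero, and $\sum_l|\binom kl|t_0^l\le(1-t_0)^{-|k|}=O(1)$. So $\tilde q$ is bounded. Since $M$ is arbitrary, Cauchy's estimate also gives
$$\tilde q'=O(N^{-1}),\qquad\tilde q''=O(N^{-2})\qquad\text{on }\mathcal D_M.\tag{A.7}$$

*Step 3: Mellin inversion.* Fix a small $\eta>0$. For $\eta\le b\le1-\eta$, put $z_b=(\nu/2-1)b/(1-b)$ and $z=z_b+iy$. Inverting (7) gives
$$g_1(b)=\int_{\mathbb R}\tilde q(z)\,w_b(y)\,dy,\qquad w_b(y)=\frac{\mathrm{be}(z,\nu/2)}{2\pi\,b^z(1-b)^{\nu/2-1}} .$$
Inverting $\mathrm{be}(z,\nu/2)$ and $z\,\mathrm{be}(z,\nu/2)$ in the same way gives $\int w_b=1$ and $\int yw_b=0$.

Stirling's formula gives $w_b(0)=O(N^{-1/2})$. The product formula for $\Gamma$ gives
$$\Big|\frac{w_b(y)}{w_b(0)}\Big|^2=\prod_{l\ge0}\frac{1+y^2/(z_b+\nu/2+l)^2}{1+y^2/(z_b+l)^2}\le\Big(1+\frac{\eta^2y^2}{N^2}\Big)^{-\lfloor\nu/2\rfloor}.$$
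Thus $\int y^2|w_b|=O(N)$.

By Lemma 3(i), $|\tilde q|\le C^N$ on the whole half-plane $\operatorname{Re}z>0$. For a sufficiently large fixed $M$, the integral of $(C^N+|y|)|w_b|$ over $|y|>MN$ is exponentially small. On the remaining range, use Taylor's formula at $z_b$ together with (A.7). This proves
$$g_1(b)=\tilde q(z_b)+O(N^{-1})\qquad(\eta\le b\le1-\eta).$$

*Step 4: The MSE.* Put $z_0=p/2+\tau$. By (4) and (6), $P(2|1)=\mathrm E[\tilde q(p/2+j)]+O(C^Na^p)$, where $j$ is Poisson with mean $\tau$. For large $M$, the terms with $j>MN$ make an exponentially small contribution. Hence (A.7) gives
$$P(2|1)=\tilde q(z_0)+O(N^{-1}).\tag{A.8}$$

The statistic $z_B=p/2+m\hat\Delta^2/2$ is distributed as $(\nu/2-1)\chi_p^2(2\tau)/\chi_\nu^2$, with independent numerator and denominator. It has mean $z_0$, variance $O(N)$ and fourth central moment $O(N^2)$.

By (5), $\Pr(B\notin[\eta,1-\eta])\le C^N\eta^{cN}$, with $C,c$ independent of $\eta$. Since $|g_1|\le C^N$, this event makes an exponentially small contribution to the MSE when $\eta$ is small enough. On its complement,
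$$g_1(B)-P(2|1)=\tilde q'(z_0)(z_B-z_0)+O\{N^{-1}+N^{-2}(z_B-z_0)^2\}.$$
Therefore, uniformly on $\Theta$,
$$\mathrm{MSE}(g_1(B))=\{\tfrac m2\tilde q'(z_0)\}^2\,\mathrm{Var}(\hat\Delta^2)+O(N^{-3/2}).$$

Finally, consider $x\mapsto\tilde q(p/2+mx/2)-P_0(x)$. By (8) and (A.8), it tends to zero for each $x>0$. By (A.7), its second derivative is uniformly bounded on $[0,\Delta_0^2]$. Difference quotients on a fine finite grid then show that its first derivative tends to zero uniformly on that interval. This proves (9). ∎
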